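# An undecidability theorem for Bayesian boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

When identical observations carry different classes, the training error of AdaBoost cannot fall below the Bayes risk of the sample (Nock and Sebban, 2001). We prove that it is undecidable whether this risk is ever reached, and that deciding whether the training error converges is $\Sigma_2$-complete. Both results hold for decision stumps on a fixed set of Boolean examples, of which only the multiplicities vary. An application to feature selection shows that the subset returned by a boosting wrapper need not stabilize.

*Keywords:* Boosting; Bayes risk; Undecidability; Feature selection

## 1. Introduction

Boosting builds an accurate classifier as a weighted vote of weak ones. Its best known algorithm, AdaBoost (Freund and Schapire, 1997; Schapire and Singer, 1998), drives the training error to zero whenever some vote separates the sample. Nock and Sebban (2001) studied samples where this is impossible because several examples share a description but not a class. The target is then the Bayes risk $\epsilon^*$ of the sample, and they proposed a reweighting meant to approach it faster. They measured speed in a feature selection task, by the number of rounds $T_{\max}$ after which the selected subset no longer changes. The existence of $T_{\max}$ was an experimental observation. Does such a round always exist? Can one tell from the data how long to wait for it, or for $\epsilon^*$?

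Later work has described the optimization side of AdaBoost in detail. The exponential loss converges to its infimum (Collins et al., 2002), at known rates (Telgarsky, 2011; Mukherjee et al., 2013). On separable samples, the weights may cycle (Rudin et al., 2004), conditions are known under which the classifier converges (Belanich and Ortiz, 2012), and a computer-assisted example shows that convergence to a cycle can fail (Wang, 2026). Other learning dynamics can carry out general computations. Online gradient descent encodes polynomial-space computations (Chatziafratis et al., 2019), and replicator dynamics in games are Turing complete (Andrade et al., 2023). We know of no earlier undecidability result for AdaBoost.

Our contribution is to show that, with multiply matching observations, AdaBoost simulates any counter machine and reports the machine's behavior in its training error. This happens even though its weights and its loss converge geometrically. Both questions above have negative answers, with or without the reweighting of Nock and Sebban.

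## 2. Computing with multiply matching observations

Let $LS$ be a sample of $m$ examples $(\boldsymbol x,y)\in\{\pm1\}^N\times\{\pm1\}$, with repetitions allowed. The weak hypotheses are the stumps $\pm x_j$. We take $x_1=1$, so that they include the constants.

Write $n^\pm(\boldsymbol x)$ for the numbers of positive and negative examples with observation $\boldsymbol x$. Let $y^*(\boldsymbol x)$ be their majority class, and put $\delta(\boldsymbol x)=|n^+(\boldsymbol x)-n^-(\boldsymbol x)|/(n^+(\boldsymbol x)+n^-(\boldsymbol x))$. The Bayes risk $\epsilon^*$ is the training error of $y^*$. Fig. 1 recalls AdaBoost. The training error $\epsilon_T$ of its output $H_T$ satisfies

$$\epsilon_T-\epsilon^*=\frac1m\sum_{\boldsymbol x:\,H_T(\boldsymbol x)\ne y^*(\boldsymbol x)}|n^+(\boldsymbol x)-n^-(\boldsymbol x)|. \tag{1}$$

> Let $D_1$ be uniform on $LS$. For $t=1,\dots,T$:
>
> 1. Pick $j_t$ maximizing $|\boldsymbol E_{D_t}[yx_j]|$, and put $r_t=\boldsymbol E_{D_t}[yx_{j_t}]$.
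> 2. Put $\alpha_t=\frac12\log\frac{1+r_t}{1-r_t}$.
> 3. Put $D_{t+1}(\boldsymbol x,y)\propto D_t(\boldsymbol x,y)\,\mathrm e^{-\alpha_tyx_{j_t}}$.
>
> Return $H_T(\boldsymbol x)=\mathrm{sign}\big(\sum_{t\le T}\alpha_tx_{j_t}\big)$, with $\mathrm{sign}(0)=1$.

Fig. 1. AdaBoost with stumps. If $|r_t|=1$, the perfect stump is returned.

Without conflicting examples, our questions have a classical answer.

**Theorem 1** (Freund and Schapire, 1997; Schapire and Singer, 1998). *If some convex combination of stumps has margin at least $\rho>0$ on every example, then $\epsilon_T\le(1-\rho^2)^{T/2}$.*

Thus, when $\epsilon^*=0$, AdaBoost reaches $\epsilon^*$ exactly when the sample is linearly separable. Linear programming decides this and bounds the waiting time. We now turn to $\epsilon^*>0$.

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. Each state carries one instruction. It either increments a counter and moves to a given state, or tests a counter, moving to one state if it is zero and otherwise decrementing it and moving to another. The input $\iota$ is the initial value of the first counter, and the other counters start at zero. These machines simulate Turing machines (Minsky, 1967).

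Our machines run forever. Some states are *marked*, and step $k\ge1$ is marked if it enters such a state. The initial state is unmarked and is never re-entered. Given an integer $P$, call a round $T\ge1$ *quiet* if $|T-kP|>P/4$ for every marked step $k$.

**Theorem 2.** *For every counter machine there are an even integer $P$ and two finite sets of examples with the following property. From the input $\iota$, one can compute multiplicities that turn these sets into samples $LS^-$ and $LS^+$, with $\delta>0$ on every observation, such that, however AdaBoost breaks ties:*

*(i) on $LS^-$, we have $\epsilon_T>\epsilon^*$ for every quiet $T$, and $\epsilon_{kP}=\epsilon^*$ for every large enough marked $k$;*

*(ii) on $LS^+$, we have $\epsilon_T=\epsilon^*$ for every large enough quiet $T$, and for every marked $k$, $H_{kP}$ differs from $y^*$ on at least two observations.*

The idea is that, near a minimizer of its loss, AdaBoost behaves like matching pursuit (Mallat and Zhang, 1993), which repeatedly removes from a residual its largest component along a dictionary of unit vectors. We encode the machine by piecewise linear maps, a standard device (see Koiran et al., 1994). We then build a dictionary around the desired residuals, as is done in lower bounds for matching pursuit (Klusowski and Siegel, 2023).

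The main difficulty is that the residual shrinks geometrically, so any uncorrected linearization error eventually dominates it. We therefore make AdaBoost use every stump at bounded intervals, which clears these errors in time.

**Proof.** We write $|\cdot|$ for Euclidean and operator norms, and identify linear forms with vectors.

*Step 1: a linear program for the machine.* We use a vector $\xi\in\mathbb Q^p$ of registers:

- one register always holds 1, so that affine forms count as linear;
- each counter has a register $\gamma=2^{-\text{value}}$;
- each state $q$ has two registers $f_q,f'_q$, all initially 1 except $f_{\rm init}=2$;
- three phase registers $(\phi_0,\phi_1,\phi_2)$ start at $(1,0,0)$.

A *gate* applies one of two matrices to $\xi$, according to the sign of a linear form. Unless stated otherwise, the matrix for the negative sign is the identity.

For each transition $q\to q'$ of the machine, create a gate with form

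$$2f_q-3,\qquad 4(f_q+\gamma)-11,\qquad\text{or}\qquad 4(f_q-\gamma)-5,$$

according as the transition is unconditional, needs a zero counter, or needs a nonzero counter. Its positive matrix halves $f_q$, doubles $f'_{q'}$, and updates $\gamma$ by the factor $1/2$, $1$ or $2$. After these gates, place for each $q$ a gate with form $2f'_q-3$, whose positive matrix halves $f'_q$ and doubles $f_q$. One pass through this list performs one machine step, and every form evaluated has absolute value at least 1.

Now follow each gate by a twin, with form $-1$ and the inverse positive matrix. Append a last gate with form $-1$, both of whose matrices shift the phase registers cyclically to the right. Finally, add $30(\phi_1-\phi_2)$ to every form.

The passes now come in triples. The first performs a machine step. In the second, all outcomes are positive and each twin undoes its gate. In the third, all outcomes are negative. Indeed, the registers stay in $[0,4]$, where the original forms are bounded by 21 in absolute value.

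Number the gates $1,\dots,K$ cyclically. Build a graph with vertices $v,v^+,v^-$ for each gate $v$. The edges $(v,v^\pm)$ carry the two matrices of the gate, and the edges $(v^\pm,v+1)$ carry the identity. Write $A_e$ for the matrix of edge $e$, and $L_v$ for the form of gate $v$. Let $\Xi_e$ be the cube $[0,4]^p$, intersected with $\{\pm L_v\ge1\}$ if $e=(v,v^\pm)$.

The program walks on this graph from vertex 1. Call each edge traversal a *stage*, and let $\xi_s$ be the register vector at the start of stage $s\ge0$. We have four properties.

**(P1)** If stage $s$ uses edge $e$, then $\xi_s\in\Xi_e$.

**(P2)** Every edge is used in any $8K$ consecutive stages.

**(P3)** The product $\Pi_s$ of the first $s$ matrices satisfies $|\Pi_s|\le2^{\iota+2}$ and $|\Pi_s^{-1}|\le2^s$. For the first bound, note that $\Pi_s$ permutes the phases and multiplies each other register by the ratio of its current and initial values.

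**(P4)** Let $L_{\rm out}=3-2\phi_0-2\sum_{q\text{ marked}}(f_q-1)-(f_{\rm init}-1)$. When the walk is at vertex 1, $L_{\rm out}(\xi_s)$ is $0$ if $s=0$, is $-1$ if $s=6Kk$ with $k$ marked, and is at least 1 otherwise.

*Step 2: a dictionary.* Put $M_e=\mathrm{diag}(1,A_e)$, $p'=12K(p+1)$ and $I=p'-p-1$. We construct the following rational objects:

- numbers $0<c\le1/4$ and $\eta>0$, such that $\hat\xi=(1,\eta\xi)$ has norm at most 2 on the cube;
- for each vertex $v$, an isometric embedding $J_v:\mathbb R^{p+1}\to\mathbb R^{p'}$ with image $E_v$, such that $J_v^\top J_u=cM_e$ for each edge $e=(u,v)$;
- for each edge $e=(u,v)$, an orthonormal basis $d_{e,1},\dots,d_{e,I}$ of $E_v^\perp$, whose members we call *atoms*;
- a vector $w$ with $J_1^\top w=(0,L_{\rm out})$.

For $e=(u,v)$ and $\xi\in\Xi_e$, define

$$R_0=J_u\hat\xi,\qquad a_i=\langle R_0,d_{e,i}\rangle,\qquad R_i=R_{i-1}-a_id_{e,i}.$$

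Then $R_I=J_vJ_v^\top R_0=cJ_vM_e\hat\xi$. So removing these atoms executes one stage and scales the result by $c$. We require, for all such $e$ and $\xi$,

$$a_i>\max\{|\langle R_{i-1},d\rangle|,\,|\langle R_i,d\rangle|\}\quad\text{for every atom }d\text{ with index other than }(e,i), \tag{2}$$

$$\langle w,R_i\rangle>0\quad\text{for }0\le i\le I,\text{ unless }(i,u)=(0,1)\text{ or }(i,v)=(I,1). \tag{3}$$

Prescribe $J_v^\top J_u=0$ for distinct nonadjacent vertices. For small rational $c$, the resulting Gram matrix, of order $3K(p+1)$, is rational and positive definite. Its $LDL^\top$ factorization and the four-square theorem give rational matrices $J_v$ with $p'$ rows. After a real orthogonal change of coordinates, they are the blocks of the square root of the Gram matrix, padded with zeros. In these coordinates they depend continuously on $c$. Put $o_v=J_v(1,0)$.

Start with $c=0$, where the spaces $E_v$ are mutually orthogonal. Take a unit vector $o_*$ orthogonal to all of them, and put

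$$w=J_1(0,L_{\rm out})+\sum_{v\ne1}o_v+(1+|L_{\rm out}|)\,o_*.$$

Let $\hat L_e=\pm L_u/|L_u|$ if $e=(u,u^\pm)$, and let $\hat L_e$ be any unit form on the other edges. For $e=(u,v)$, put

$$\bar d_{e,1}=o_u,\qquad \bar d_{e,2}=\big(o_*-J_u(0,\hat L_e)\big)/\sqrt2 .$$

Complete this pair to an orthonormal basis $(\bar d_{e,i})$ of $E_v^\perp$, at random and independently for each edge. Almost surely, the only parallel pairs among all these vectors are $\bar d_{e,1}=\bar d_{e',1}$, for two edges leaving the same vertex. Also, $\langle w,\bar d_{e,i}\rangle\neq0$ almost surely for $i\ge3$, since $w$ has a component along $o_{v'}$ for $v'\notin\{1,u,v\}$. After changing the signs of some of these last vectors, $\langle w,\bar d_{e,i}\rangle>0$ for all $i\ge2$.

For small $c>0$, project each basis on the new $E_v^\perp$ and apply Gram–Schmidt. This gives bases $\bar d_{e,i}(c)$, continuous in $c$, with

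$$\bar d_{e,1}(c)=(o_u-c\,o_v)/\sqrt{1-c^2}.$$

Adjust $w$ continuously to keep $J_1^\top w=(0,L_{\rm out})$.

Take a small rational $\theta>0$ and set $c=\theta^I$. Let $Q$ be the plane rotation of $\mathbb R^I$ sending the first basis vector to the unit vector along $(1,\theta,\dots,\theta^{I-1})$. Its first row is $Q_{11}(1,-\theta,\dots,-\theta^{I-1})$, and $Q$ tends to the identity as $\theta\to0$. Define

$$d_{e,i}=\sum_{i'}Q_{ii'}\,\bar d_{e,i'}(c).$$

Consider first $\eta=0$. Then $a_i=\sqrt{1-c^2}\,Q_{i1}$. As $\theta\to0$,

$$a_i/\theta^{i-1}\to1,\qquad R_i/\theta^i\to\bar d_{e,i+1}\quad(i<I),\qquad R_I/\theta^I=o_v .$$

For small $\theta$, this proves (3). It also proves (2), except for the comparison of $a_1$ with $\langle R_0,d_{e',1}\rangle$ when $e'$ is the other edge leaving $u$.

For that comparison, note that $\bar d_{e,1}(c)$ is orthogonal to $J_u(0,\xi)$. Hence, for any $\eta$ and uniformly on the cube,

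$$\langle R_0,d_{e,1}\rangle=\sqrt{1-c^2}\,Q_{11}+\eta\theta\big(\hat L_e(\xi)/\sqrt2+o(1)\big).$$

The same formula holds for $e'$, with $\hat L_{e'}=-\hat L_e$. On $\Xi_e$ we have $\hat L_e(\xi)\ge1/|L_u|$. So (2) and (3) hold if we fix $\theta$ small and then $\eta>0$ small.

Now return to the rational coordinates. Rational reflections extend the columns of $J_v$ to a rational orthonormal basis, and rational orthogonal matrices are dense in the orthogonal group. Thus rational orthonormal bases of $E_v^\perp$ are dense among the real ones. Rational solutions of $J_1^\top w=(0,L_{\rm out})$ are dense too. Since (2) and (3) are strict inequalities on compact sets, a rational solution exists.

These conditions can be checked at the vertices of the polytopes $\Xi_e$, so enumeration finds a solution. Fix a rational $\tau\in(0,c\eta]$ such that (2) and (3) hold with slack at least $\tau$. The atoms span $\mathbb R^{p'}$, because distinct spaces $E_v$ meet only at zero.

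*Step 3: the samples.* Choose $B$ large and a rational unit vector $\beta\in\mathbb Q^B$ with

$$\beta_1>\dots>\beta_B>0,\qquad \beta_1/\beta_B\le1+\tau/2,\qquad 4|w|\beta_1^2\le\tau/2. \tag{4}$$

Choose a rational $\sigma$ with $1/2\le\sigma|w|\beta_1<1$.

Index the atoms by $g$. Enlarge $\mathbb R^{p'}$ by one orthogonal copy of $\mathbb R^B$ per atom. With $\mathbf e_l$ the standard basis, put

$$d_{g,l}=\beta_ld_g\oplus(\mathbf e_l-\beta_l\beta),$$

where the second part lies in the copy belonging to $g$. For fixed $g$, these vectors are orthonormal and $\sum_l\beta_ld_{g,l}=d_g$.

We need a finite symmetric set $\Omega$ of rational vectors in the enlarged space with two properties:

- $(0,\mathrm{Id})$ is interior to the convex hull of the points $(\omega,\omega\omega^\top)$, $\omega\in\Omega$;
- $\langle\omega,J_1\hat\xi_0\rangle\ne0$ for every $\omega\in\Omega$ and every input $\iota$.

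The first property holds for the whole space, hence for a finite set, and it survives small perturbations. The vectors $J_1\hat\xi_0$ have a nonzero limit as $\iota\to\infty$, so the second property excludes a nowhere dense set. Thus $\Omega$ exists. It carries a symmetric law $\nu_0$, with positive rational weights, mean zero and covariance $\mathrm{Id}$.

Choose an even square $n$, large and sufficiently divisible. Put $\omega^\circ=\sqrt n\,\sigma w$ for $LS^-$, and $\omega^\circ=-\sqrt n\,\sigma w$ for $LS^+$. We may assume that all the numbers

$$S_{g,l}(\omega)=\sqrt n\,\langle\omega,d_{g,l}\rangle,\qquad\omega\in\Omega\cup\{\omega^\circ\},$$

are even integers in $(-n,n)$.

Give $\omega^\circ$ a small rational mass $\pi>0$. By the first property of $\Omega$, rational changes of order $\pi$ in the other weights restore total mass 1, mean zero and covariance $\mathrm{Id}$. Call the resulting law $\nu$.

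Each atom $g$ receives a *group* of $Bn$ features, divided into $B$ *subgroups* of size $n$. Let $N$ be the total number of features. Define a law $\mu$ on $\{\pm1\}^N$ as follows. Draw $\omega$ from $\nu$. Then fill the subgroups independently, each uniformly subject to having sum $S_{g,l}(\omega)$. We call the vectors $\boldsymbol z$ obtained from $\omega^\circ$ *probes*. There are at least two of them.

For a feature $j$ in subgroup $l$, put $b_j=\beta_l/\sqrt n$. The restriction $b_g$ of $b$ to any group is a unit vector. We have $\boldsymbol E[S_{g,l}S_{g',l'}]=n\langle d_{g,l},d_{g',l'}\rangle$, and two features of the same subgroup have correlation $(\boldsymbol E[S_{g,l}^2]-n)/(n^2-n)=0$. Hence $\mu$ has mean zero, and its covariance $C$ is the identity within each group, with

$$C_{jj'}=b_jb_{j'}\langle d_g,d_{g'}\rangle\qquad(j\in g,\ j'\in g',\ g\ne g').$$

For $\lambda\in\mathbb R^N$, with restrictions $\lambda_g$ to the groups, define

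$$R(\lambda)=\sum_g\langle\lambda_g,b_g\rangle d_g,\qquad U_g(\lambda)=\lambda_g-\langle\lambda_g,b_g\rangle b_g,$$

and the seminorm $\|\lambda\|=|R(\lambda)|+\sum_g|U_g(\lambda)|$. For $j\in g$, and for $\boldsymbol z$ obtained from $\omega$, direct substitution gives

$$(C\lambda)_j=b_j\langle R(\lambda),d_g\rangle+U_g(\lambda)_j,\qquad \langle\lambda,\boldsymbol z\rangle=\langle\omega,R(\lambda)\rangle+\sum_g\langle U_g(\lambda),\boldsymbol z_g\rangle. \tag{5}$$

As the atoms span $\mathbb R^{p'}$, there is a rational $\lambda^\circ$ with $R(\lambda^\circ)=J_1\hat\xi_0$ and all $U_g(\lambda^\circ)=0$. Turn each $\boldsymbol z$ in the support of $\mu$ into the example $(\boldsymbol x,y)=(z_1\boldsymbol z,z_1)$, with multiplicity proportional to

$$\mu(\boldsymbol z)\,\mathrm e^{\kappa\langle\lambda^\circ,\boldsymbol z\rangle}. \tag{6}$$

Here $\kappa>0$ is a common denominator of the numbers $\langle\lambda^\circ,\boldsymbol z\rangle$, multiplied by the logarithm of a rational slightly above 1. The weights (6) are then rational, and $\kappa$ can be as small as we wish. We fix $\kappa$ first and $\pi$ last.

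Note that $y\boldsymbol x=\boldsymbol z$, and that two distinct examples share an observation exactly when their vectors $\boldsymbol z$ are opposite. The set of examples does not depend on $\iota$.

*Step 4: the linearized run.* The *schedule* is the following order of features. In a stage using edge $e$, take the groups of $d_{e,1},\dots,d_{e,I}$ in turn. In each group, take subgroups $1,\dots,B$ in turn. In each subgroup, take every feature once, in any order. One machine step then lasts $P=6KIBn$ rounds.

The *linear update* at feature $j$ replaces $\lambda_j$ by $\lambda_j-(C\lambda)_j$. Since $C$ is the identity within a group, (5) shows that updating the whole group $g$, in any order, has the effect

$$R\leftarrow R-\langle R,d_g\rangle d_g,\qquad U_g\leftarrow0, \tag{7}$$

and leaves every other $U_{g'}$ unchanged.

Consider a moment of stage $s$ at which the current group is $g=(e,i)$ and a proper subset $F$ of it has been used. Take $a_i$ and $R_i$ from Step 2 with $\xi=\xi_s$, as (P1) allows. Call a vector *ideal* for this moment if it has the form

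$$\bar\lambda=\lambda'-a_i\,b\,1_F,\qquad\text{where }R(\lambda')=R_{i-1}\text{ and all }U_{g'}(\lambda')=0 .$$

Then $\|\bar\lambda\|\le4$. Linear updates along the schedule preserve ideality, up to the factor $c$ at each change of stage.

In group $g$, the entry $(C\bar\lambda)_j$ is zero for $j\in F$ and equals $b_ja_i>0$ otherwise. Next, $R(\bar\lambda)$ lies on the segment from $R_{i-1}$ to $R_i$. So (2), (4) and $a_i\le2$ give, for $j$ outside the group,

$$|(C\bar\lambda)_j|\le\beta_1(a_i-\tau)/\sqrt n\le\beta_B(a_i-\tau^2/2)/\sqrt n .$$

The entries of $C\bar\lambda$ of largest absolute value are therefore exactly those that the schedule allows next. Since $a_i\ge\tau$, they exceed all others by a positive amount that does not depend on the moment.

*Step 5: AdaBoost follows the schedule.* Let $\lambda^{(T)}$ be $\kappa\lambda^\circ$ minus the vector of coefficients accumulated in $T$ rounds. Then

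$$D_{T+1}(\boldsymbol z)\propto\mu(\boldsymbol z)\,\mathrm e^{\langle\lambda^{(T)},\boldsymbol z\rangle}.$$

The constants in $O(\cdot)$ below are computable from the machine and its input. They do not depend on $T$, $\kappa$ or $\pi$.

By (5), $|\langle\lambda,\boldsymbol z\rangle|=O(\|\lambda\|)$ on the support of $\mu$. For small $\|\lambda\|$, Taylor expansion shows that the correlation $\boldsymbol E_D[z_j]$ and the corresponding coefficient $\alpha$ both equal

$$(C\lambda)_j+O(\|\lambda\|^2). \tag{8}$$

We claim that, for small $\kappa$, AdaBoost follows the schedule forever, and that during stage $s$,

$$\|\lambda^{(T)}-\kappa c^s\bar\lambda\|=O(\kappa^2c^s), \tag{9}$$

where $\bar\lambda$ is ideal for the current moment.

Suppose that the first $T$ rounds follow the schedule. Suppose also that each of them starts from a vector of seminorm at most $5\kappa c^s$, where $s$ is its stage. By (8), each is a linear update plus an error $O(\kappa^2c^{2s})$. Linear updates are bounded for $\|\cdot\|$, and stages have a fixed length. So over any part of stage $s$, the true and linear evolutions from the same vector differ by $O(\kappa^2c^{2s})$.

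First consider $U_g$. It is initially zero and changes only while group $g$ is being used. By (7), it is $O(\kappa^2c^{2s'})$ just after the group is completed in stage $s'$. By (P2), at the start of stage $s$ the group has either never been used or was last used with $s'\ge s-8K$. Hence all $U_g$ are then $O(\kappa^2c^{2s})$.

Next, let $R^{(s)}$ be the value of $R$ at the start of stage $s$, and let that stage use $e=(u,v)$. By (7),

$$R^{(s+1)}=J_vJ_v^\top R^{(s)}+O(\kappa^2c^{2s}).$$

Put $\zeta_s=J_u^\top R^{(s)}/(\kappa c^s)$. The last display, applied to consecutive stages, gives

$$R^{(s)}=\kappa c^sJ_u\zeta_s+O(\kappa^2c^{2s}),\qquad \zeta_{s+1}=M_e\zeta_s+O(\kappa c^s),\qquad\zeta_0=\hat\xi_0 .$$

Unravelling this recursion with (P3), and using $c\le1/4$, we obtain

$$|\zeta_s-\hat\xi_s|\le2^{\iota+2}\sum_{s'<s}2^{s'+1}\,O(\kappa c^{s'})=O(\kappa).$$

This proves (9) at the start of the current stage, and hence after round $T$.

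For $\kappa$ below a computable threshold, (9) gives $\|\lambda^{(T)}\|\le5\kappa c^s$. By (8) and (9), the correlations equal $\kappa c^s(C\bar\lambda+O(\kappa))$. The gap from Step 4 then forces round $T+1$ to follow the schedule, with $\alpha_{T+1}>0$. This completes the induction.

*Step 6: the training error.* After $T$ rounds, example $\boldsymbol z$ has margin $\langle\kappa\lambda^\circ-\lambda^{(T)},\boldsymbol z\rangle$.

If $\boldsymbol z$ is not a probe, then $\langle\lambda^\circ,\boldsymbol z\rangle\ne0$ by the choice of $\Omega$. Also $\mu(\boldsymbol z)/\mu(-\boldsymbol z)\to1$ as $\pi\to0$. For small $\pi$, (6) therefore gives a strict majority to the member of $\{\boldsymbol z,-\boldsymbol z\}$ on which $\lambda^\circ$ is positive. Since $\|\lambda^{(T)}\|\to0$, the classifier $H_T$ agrees with $y^*$ on all these observations for large $T$.

If $\boldsymbol z$ is a probe, then $\langle\lambda^\circ,\boldsymbol z\rangle=0$ by (P4), so its margin is $-\langle\lambda^{(T)},\boldsymbol z\rangle$. The vector $-\boldsymbol z$ could only occur as a probe. But all probes have the same subgroup sums, which are not all zero. So $-\boldsymbol z$ does not occur, and the observation of a probe has $\delta=1$.

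Consider $LS^-$ and an ideal vector as in Step 4. Each completed subgroup $l$ contributes $\beta_l^2\langle\omega^\circ,d_g\rangle$ to $\langle b1_F,\boldsymbol z\rangle$. The incomplete subgroup, if any, contributes at most $\sqrt n\,\beta_1$ in absolute value. Let $\varphi\in[0,1]$ be the sum of $\beta_l^2$ over the completed subgroups. By (4) and (5),

$$\left|\frac{\langle\bar\lambda,\boldsymbol z\rangle}{\sqrt n\,\sigma}-(1-\varphi)\langle w,R_{i-1}\rangle-\varphi\langle w,R_i\rangle\right|\le\frac{a_i\beta_1}{\sigma}\le\frac\tau2 . \tag{10}$$

If $T\ge Bn$ is quiet, then (3) and (P4) show that both $\langle w,R_{i-1}\rangle$ and $\langle w,R_i\rangle$ are at least $\tau$. By (9) and (10), for small $\kappa$ every probe is misclassified. If instead $T=kP$ with $k$ marked, then $\langle\bar\lambda,\boldsymbol z\rangle=-\sqrt n\,\sigma\eta$ by (P4), and every probe is classified correctly.

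On $LS^+$ these two conclusions are reversed. With (1), this proves (ii), and it proves (i) except for $1\le T<Bn$.

In those first rounds, only the group $g$ of the first atom is used. Since $\langle w,R_0\rangle=0<\langle w,R_1\rangle$, we have $\langle w,d_g\rangle<0$. On $LS^-$, each feature of this group thus has negative mean $\sigma\beta_l\langle w,d_g\rangle$ over the probes. All coefficients $\alpha_t$ are positive, so some probe has negative margin. This completes (i). □

The theorem lets us classify the questions of the introduction exactly. Recall that $\Sigma_1$ and $\Sigma_2$ consist of the properties of the forms $\exists a\,\Phi$ and $\exists a\,\forall b\,\Phi$, with $\Phi$ decidable. Halting is $\Sigma_1$-complete, and finiteness of a recursively enumerable set is $\Sigma_2$-complete (Rogers, 1967). A $\Sigma_2$-complete property remains undecidable even with an oracle for halting.

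**Theorem 3.** *Let AdaBoost break ties by smallest index.*

*(a) Deciding whether $\epsilon_T=\epsilon^*$ for some $T$ is $\Sigma_1$-complete.*

*(b) Deciding whether $\epsilon_T$ converges is $\Sigma_2$-complete, and so is deciding whether it converges to $\epsilon^*$.*

*(c) No computable function of $m$ bounds the first round with $\epsilon_T=\epsilon^*$, on the samples where there is one. No such function bounds the last round with $\epsilon_T>\epsilon^*$, on the samples where there is one.*

*Each statement holds already for a fixed set of distinct examples.*

**Proof.** The weights $D_t$ and the numbers $\mathrm e^{2\alpha_t}$ are rational, so $\epsilon_T$ can be computed exactly. It takes finitely many values, so it converges exactly when it is eventually constant. This gives membership in $\Sigma_1$ and $\Sigma_2$.

For (a), take a machine that simulates program $\iota$ and loops in a marked state if the program halts. On $LS^-$, the Bayes risk is reached exactly when the program halts. This also gives the first part of (c).

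For (b), take a machine that lists the $\iota$-th recursively enumerable set and marks one step per new element. If the set is finite, then $\epsilon_T$ on $LS^+$ is eventually $\epsilon^*$. Otherwise $\epsilon_T>\epsilon^*$ infinitely often, while $\epsilon_T=\epsilon^*$ at all large rounds $kP+P/2$.

For the second part of (c), mark a single step if program $\iota$ halts. On $LS^+$, the error is eventually $\epsilon^*$ for every input. A computable bound on the last round with $\epsilon_T>\epsilon^*$ would bound the halting time. □

Theorems 2 and 3 also hold for the variant of Nock and Sebban, which chooses the stump and its coefficient under $D'_t\propto\delta\cdot D_t$. That variant is AdaBoost with initial weights proportional to $\delta$. Multiply both counts of each observation $\boldsymbol x$ by $1/\delta(\boldsymbol x)$ and clear denominators. This preserves $\delta$ and $y^*$, and the variant then performs exactly the run analyzed above.

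Our samples are very large, and the limiting vote vanishes on the probes. The second feature is unavoidable for an error that does not converge. On any sample, the unnormalized weights of AdaBoost converge (Collins et al., 2002), so the vote on each observation has a limit in $[-\infty,\infty]$. By (1), the error can fluctuate forever only if this limit is zero on an observation with $\delta>0$.

## 3. An application

We return to the wrapper of Nock and Sebban (2001). It starts from the empty feature set and repeatedly adds the feature that most improves the accuracy of $T$ rounds of boosting. It stops when no feature gives a strict improvement.

We measure accuracy on the training sample, and score the empty set by the majority class. Each feature takes finitely many values and comes with a finite list of binary tests, which serve as its weak hypotheses. Let $T_{\max}$ be the least $T$ from which the returned subset is constant, if there is one.

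**Theorem 4.** *With two features, and with either AdaBoost or the variant of Nock and Sebban as core algorithm, $T_{\max}$ need not exist. Its existence is undecidable. When it exists, it is not bounded by any computable function of the sample size.*

**Proof.** Take $LS^+$, rescaled as above if the variant is used. Let the first feature $X_1$ be the whole observation, with the stumps as its tests. Let $\Delta>0$ be the least value of $|n^+(\boldsymbol x)-n^-(\boldsymbol x)|/m$. Let the second feature $X_2$ equal $y^*(\boldsymbol x)$, except on one observation attaining $\Delta$, where its sign is reversed. Its only test is $X_2$ itself, which has error $\epsilon^*+\Delta$.

All subgroup sums lie strictly between $-n$ and $n$. Permuting the subgroup that contains $z_1$, and one other subgroup, shows that each class is the majority on at least two observations. So the empty set has error at least $\epsilon^*+2\Delta$.

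It also follows that $X_2$ agrees with the majority class on each of its two values. Indeed, each value collects at least one correctly signed observation, and the value receiving the reversed observation collects at least two. Both core algorithms, run on $X_2$ alone, therefore give it a positive coefficient in the first round and zero afterwards. They return the classifier $X_2$ for every $T$.

At a large quiet $T$, boosting on $X_1$ has error $\epsilon^*$, so the wrapper selects $X_1$ first. As $X_2$ is a function of $X_1$, adding it cannot lower the error below $\epsilon^*$. The output is $\{X_1\}$.

At $T=kP$ with $k$ marked, boosting on $X_1$ has error at least $\epsilon^*+2\Delta$. The wrapper selects $X_2$ first, so its output contains $X_2$.

Hence $T_{\max}$ exists exactly when finitely many steps are marked, and it then exceeds $kP$ for every marked $k$. The machines used for Theorem 3(b) and (c) give the result. □

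Theorem 4 uses one many-valued feature with prescribed tests. We have not proved it for a wrapper that adds Boolean features one at a time.
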